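# A Short Proof that Unaggregated Streams Have No Variance-Optimal Summarization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an *unaggregated stream* a key may recur, and its weight is the total over its occurrences. Cohen, Duffield, Kaplan, Lund, and Thorup studied algorithms that hold at most $k$ keys and, after adding each data point, restore this bound by an unbiased sampling step. Their theorem says that no such algorithm always minimizes the sum of per-key variances.

We prove this theorem for every $k\ge 2$ by repeating one key and completing one square. The proof needs neither the form nor the uniqueness of optimal summaries, and it avoids an incorrect step in the original argument. We then give two separate extensions. For $k\ge2$, every such algorithm has competitive ratio at least $13/12$, and any one-pass algorithm that is optimal on all integer-weighted streams must remember every key in a prefix of distinct unit-weight keys.

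## 1. INTRODUCTION

The problem is to compress a stream of pairs (key, weight) into $k$ keys with adjusted weights, so that the total weight of every key is estimated without bias. Quality is measured by $\Sigma V$, the sum of the variances of these estimates.

A router gives the standard example. It sees many interleaved flows, one packet at a time, and has counters for only a few of them. It must therefore discard a flow without knowing whether that flow will return.

### 1.1 Streams with Repeated Keys

When keys never return, the memory limit costs nothing: reservoir sampling can match the least $\Sigma V$ attainable offline [3, 5]. Theorem 7.2 of Cohen et al. [4] says that this is impossible when keys may repeat. Their argument takes $k=2$ and rests on a classification of the summaries of a three-point prefix that can be extended optimally.

No classification is needed. When the total weight is $2k$, a summary pays for each included key whose adjusted weight differs from $2$. A unit-weight key that is sometimes discarded, and then returns, forces such a payment.

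### 1.2 Contribution

- *Simplicity:* Theorem 4.1 compares the algorithm's output with one explicit summary, using $x^2=4x-4+(x-2)^2$. It uses no lemmas and no results from sampling theory.
- *Strength:* The proof works in the stream model of [4] for every $k\ge2$, with $2k$ unit-weight data points. The algorithm may know the stream length, and it need not be optimal on prefixes or preserve the total weight. For $k=1$ the theorem is false.
- *Extensions:* For $k\ge2$, the same calculation bounds the competitive ratio in this model below by $13/12$. A variant with one heavy data point treats algorithms with arbitrary memory. The main proof uses neither extension.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the proof and compares it with the original. The extensions are in Section 5.

## 2. RELATED WORK

### 2.1 Aggregated Data

Chao's procedure [3] and the more general VarOpt schemes [5] minimize $\Sigma V$ when keys are distinct. Szegedy and Thorup [8] relate $\Sigma V$ to the average variance of subset-sum estimates. Barnes et al. [2] characterize the optimal summaries for a wide class of strictly convex objectives. Our completion of the square is an elementary instance of the classical Lagrange multiplier argument for sampling proportional to size, and we claim no novelty for it.

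### 2.2 Unaggregated Data

The closest work is [4]. From it we take the model, the theorem, and the idea of following distinct unit-weight keys by a repeat. For $k=2$ our stream is, up to the choice of repeated key, the stream $S_1$ of [4]. What we add is to choose that key according to the algorithm, to fix the total weight at $2k$, and to replace the classification by a direct comparison.

Later algorithms include Priority-Based Aggregation [6] and Ting's Unbiased Space Saving [9]. Ting also views unbiased updates as a martingale, as we do in (1). For the different problem of stratified sampling, Nguyen et al. [7] obtain a streaming lower bound by breaking the symmetry of a prefix. We know of no proof of the present theorem later than [4].

## 3. WEIGHT SUMMARIES

**Summaries.** We use the definitions of [4]. A *weighted set* is a nonnegative, finitely supported function $w$ on a countable universe $U$ of keys. A *weight summary* of $w$ is a random weighted set $B$ with $\mathsf E[B(i)]=w(i)$ for all $i$. Its *size* is the number of keys with $B(i)>0$. It has *fixed size $k$* if that number is always $k$. A *weight summarization* is a randomized map that takes each weighted set to a weight summary of it.

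**Quality.** The sum of per-key variances is
$$\Sigma V[B]=\mathsf E\sum_i B(i)^2-\sum_i w(i)^2 .$$
Two summaries of the same $w$ are therefore compared by their expected sums of squares.

**Streams.** The following is the stream model of [4, Sections 1.2, 6 and 7], described there as a path whose edges all have the same capacity.

DEFINITION 3.1. *A stream algorithm of capacity $k$ starts with $A_0=0$. On the $t$-th data point $(j,x)$, it adds $x$ to the weight of $j$ in $A_{t-1}$ and applies a weight summarization, obtaining $A_t$ of size at most $k$. It outputs the last $A_t$.*

The summarization may depend on $t$ and on the past, but not on future data points. Since each step is unbiased,
$$\mathsf E[A_t(i)\mid A_1,\dots,A_{t-1}]=A_{t-1}(i)+x\cdot\mathbf 1[i=j]. \tag{1}$$
In particular, the output is a weight summary of the aggregated stream.

## 4. THE COST OF A REPEATED KEY

THEOREM 4.1. *For every $k\ge2$ and every stream algorithm of capacity $k$, there is a stream of $2k$ unit-weight data points on which the output has strictly larger $\Sigma V$ than some weight summary of fixed size $k$.*

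PROOF. Begin with $2k-1$ distinct keys of weight $1$, and let $A$ be the algorithm's summary of them. Since $2k-1>k$, one of these keys, $j$, is missing from $A$ with positive probability. End the stream with $(j,1)$, and let $B$ be the output. By (1), $\mathsf E[B(j)\mid A]=1$ whenever $j$ is missing. So $B(j)$ has mean $2$ but is not almost surely $2$, and hence $\Pr[B(j)>2]>0$.

Let $B^*$ give weight $2$ to $j$ and to a uniformly random half of the other $2k-2$ keys. This is a weight summary of the stream, of fixed size $k$, and its sum of squares is $4k$.

Now sum $x^2=4x-4+(x-2)^2$ over the at most $k$ positive weights of $B$, and take expectations. The expected total weight is $2k$, so the terms $4x-4$ contribute at least $8k-4k=4k$. Therefore
$$\Sigma V[B]-\Sigma V[B^*]\;=\;\mathsf E\sum_i B(i)^2-4k\;\ge\;\mathsf E\sum_{i:\,B(i)>0}(B(i)-2)^2 . \tag{2}$$
The right side is positive because $\Pr[B(j)>2]>0$. $\square$

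The key $j$ depends only on the distribution of $A$, so the stream is fixed before the algorithm makes any random choice.

As an example, take the run in Figure 3 of [4], where $k=2$. The output weights are $1.5$ and $2.5$ with probability $2/3$, and are otherwise both $2$. The right side of (2) is $\frac23\cdot\frac12=\frac13$, which is exactly the gap reported there.

The condition $k\ge2$ is necessary. With total weight $W$, any summary of size at most $1$ has $\mathsf E\sum_i B(i)^2=\mathsf E(\sum_i B(i))^2\ge W^2$. A stream algorithm attains equality by assigning the running total $W$ to a single key, which is replaced by the key of an arriving point $(j,x)$ with probability $x/W$. Here $W$ includes $x$.

### 4.1 Comparison with the Original Argument

The proof in [4] takes $k=2$ and a prefix of three unit-weight keys $i_1,i_2,i_3$. It continues the prefix with either $(i_3,1)$ or $(i_4,1)$. It asserts, without derivation, that each continuation can be summarized optimally from exactly one summary of the prefix, and that these two summaries differ.

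The uniqueness assertion for $(i_4,1)$ is incorrect. Consider the prefix summary called $A_1$ in [4], which is $(2,0,1)$ or $(0,2,1)$ with equal probability.

- Adding $(i_3,1)$ gives $\Sigma V=2$, the optimum for that stream.
- After adding $(i_4,1)$, keep the key of weight $2$, and give weight $2$ to one of $i_3,i_4$ chosen by a fair coin. Each of the four keys now has weight $2$ with probability $1/2$. This gives $\Sigma V=4$, which is again the optimum.

Thus one prefix summary serves both continuations.

One can repair that argument by also requiring optimality on the prefix, and then determining the optimal summaries of both $(1,1,1)$ and $(1,1,2)$. The proof of Theorem 4.1 needs neither step. It does not even use the fact that $B^*$ is optimal.

## 5. EXTENSIONS

### 5.1 Competitive Ratio

The *competitive ratio* of an algorithm is the supremum, over streams, of its $\Sigma V$ divided by the least $\Sigma V$ of a summary of size $k$. Cohen et al. [4] conjecture that the ratio of their algorithm is bounded by a constant. We do not settle that conjecture. Repeating several keys, however, gives a lower bound that does not tend to $1$ as $k$ grows.

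THEOREM 5.1. *For $k\ge2$, every stream algorithm of capacity $k$ has competitive ratio at least $13/12$, even on streams of $2k$ unit-weight data points.*

PROOF. Let $m=\lceil k/2\rceil$ and $n=2k-m$, and note that $k/2\le m\le 2k/3$. Begin with $n$ distinct unit-weight keys, and let $A$ be their summary. For these keys put $Y_i=(A(i)-1)_+$, where $y_+=\max\{y,0\}$. At most $k$ of the $Y_i$ are nonzero, and $\mathsf E\sum_iY_i\ge n-k=k-m$. By Cauchy–Schwarz,
$$\mathsf E\sum_iY_i^2\ge (k-m)^2/k .$$

Let $J$ consist of the $m$ keys with the largest $\mathsf E[Y_j^2]$. Repeat each of them once, and let $B$ be the output. Let $B^*$ give weight $2$ to the keys of $J$ and to a uniformly random half of the other $2(k-m)$ keys. This is a summary of fixed size $k$ with $\Sigma V[B^*]=2(k-m)$. The total weight is $2k$, so (2) holds as before.

For $j\in J$, iterating (1) gives $\mathsf E[B(j)-2\mid A]=A(j)-1$. Jensen's inequality then gives $\mathsf E[(B(j)-2)_+^2]\ge\mathsf E[Y_j^2]$. Hence, by (2),
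$$\frac{\Sigma V[B]}{\Sigma V[B^*]}-1\;\ge\;\frac{1}{2(k-m)}\cdot\frac mn\cdot\frac{(k-m)^2}{k}\;=\;\frac{m(k-m)}{2k(2k-m)}\;\ge\;\frac1{12}.$$
The last inequality is equivalent to $(2m-k)(2k-3m)\ge0$. $\square$

### 5.2 Arbitrary Memory

The impossibility persists outside Definition 3.1. By a *one-pass algorithm* we mean any procedure whose output distribution is determined by the last data point and by its memory state $\sigma$ just before that point. Any random bits it retains count as memory. We probe the state with a final data point, a standard device in streaming lower bounds (compare [1]).

THEOREM 5.2. *Let $n\ge k\ge2$. Suppose that on every stream of $n+1$ data points with positive integer weights, a one-pass algorithm outputs a weight summary of size at most $k$ whose $\Sigma V$ is no larger than that of any summary of fixed size $k$. Then there is a map $D$ from states to sets of keys such that, after the algorithm reads any set $P$ of $n$ distinct unit-weight keys, $D(\sigma)=P$ almost surely.*

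PROOF. Follow $P$ with $(j,n+1)$, for any $j\in U$, and let $B$ be the output. Key $j$ has weight $x=n+1+\mathbf 1[j\in P]$. There are $m\in\{n-1,n\}$ other keys, each of weight $1$. Put $\tau=m/(k-1)$, so that $\tau<x$. Let $B^*$ give weight $x$ to $j$, and weight $\tau$ to a uniformly random set of $k-1$ of the other keys. This is a summary of fixed size $k$.

Let $q=\Pr[B(j)=0]$. The expected number of keys other than $j$ in $B$ is at most $k-1+q$. Summing $y^2\ge2\tau y-\tau^2$ over their weights gives
$$\mathsf E\sum_{i\ne j}B(i)^2\;\ge\;2\tau m-(k-1+q)\tau^2\;=\;(k-1)\tau^2-q\tau^2 .$$
Since $\mathrm{Var}[B(j)]\ge qx^2$, it follows that
$$0\;\ge\;\Sigma V[B]-\Sigma V[B^*]\;\ge\;\mathrm{Var}[B(j)]-q\tau^2\;\ge\;(1-\tau^2/x^2)\,\mathrm{Var}[B(j)] .$$
So $B(j)=x$ almost surely. Define $D(\sigma)$ to be the set of keys $j$ whose expected output weight, from state $\sigma$ with last point $(j,n+1)$, equals $n+2$. As $U$ is countable, $D(\sigma)=P$ almost surely. $\square$

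This excludes optimality under three other kinds of memory limit.

- *Larger intermediate summaries.* Suppose Definition 3.1 allows size $s$ before the final step. Then (1) gives $D(\sigma)=\{j:A_n(j)=1\}$, so optimality fails for $n>s$.
- *Auxiliary counters.* Suppose the algorithm stores at most $s$ of the keys it has read, with any counters, and treats all unstored keys alike. Then $D$ cannot separate a discarded key from an unseen one, so optimality fails for $s<n<|U|$.
- *Bounded bits.* An optimal algorithm with $b$ bits of state must satisfy $2^b\ge\binom{|U|}{n}$.

## 6. CONCLUSION

In the stream model of [4], the impossibility theorem follows for all $k\ge2$ from two observations. A key that may have been discarded cannot be estimated exactly when it returns. With $2k-1$ unit-weight keys and one repeat, an offline summary can give all its keys the same weight, and inequality (2) charges the algorithm for failing to do so.
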